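\documentclass[11pt]{article}
\usepackage[left=1.2in,top=1in,bottom=1in,right=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}

\title{One Random Guess Suffices: A Short Proof of Sample Efficient Token-to-Dictionary Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

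\begin{document}
\maketitle

\begin{abstract}
A language model can acquire a new token by expressing it through embeddings it already has. Pethkar, Xiong, Shang and Li proved that if each new token is a combination of $s$ existing ones, then the number of samples needed per token is linear in $s$, up to logarithms. Their proof combines a count of token occurrences, a covering bound for sparse vectors and uniform convergence of the empirical loss. We give a short proof that needs none of these. If the estimator is inaccurate, then every parameter near it is also inaccurate and fits the data well. A random guess lands near the estimator with a probability given by a ratio of volumes, yet it is unlikely to be both inaccurate and a good fit. Comparing these two probabilities proves the theorem for the same estimator, with constants at least as good and no minimum sample size.
\end{abstract}

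\section{Introduction}

New words keep appearing after a language model has been trained, and it is desirable to learn them from little data without disturbing the rest of the model. \citet{pethkar} formalize this task by treating tokens as the states of a Markov chain. A new token is a new state whose embedding is an $s$-sparse combination of the $T$ old embeddings. Their main result, Theorem~2 of their paper, says that maximum likelihood learns $m$ such tokens from $N$ sequences with worst-case Kullback--Leibler (KL) risk $\tilde O(\sqrt{ms/N})$.

Their proof controls the deviation of the empirical loss at all parameters simultaneously, by discretizing the parameter set. It also shows separately that every token occurs often enough. The conclusion, however, concerns just one parameter per token. This raises the question:
\begin{center}
\emph{Can the bound be obtained by examining a single parameter chosen without the data?}
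\end{center}
It can, if that parameter is drawn at random. The volume comparison behind this is a classical idea from PAC-Bayesian analysis \citep{shawe,mcallester}. Our contribution is to arrange the proof so that this comparison and one exponential moment do all the work.

\begin{itemize}
\item \textbf{A short proof of the sparse bound (\S\ref{sec sparse}).} We prove the main theorem of \citet{pethkar} in full, including the explicit tail bound in their appendix. The tools are Markov's inequality, the estimate $e^x\le 1+x+x^2$ on $[-1,1]$, and the scaling of volume in $\R^s$.
\item \textbf{Two by-products (\S\ref{sec one}, \S\ref{sec fast}).} The same exponential moment gives their one-to-one bound under a support condition, without which that bound is false. With one more scalar inequality, the sparse rate improves to $\tilde O(ms/N)$.
\end{itemize}

Section~\ref{sec setup} recalls the model and Section~\ref{sec main} states the results. Sections~\ref{sec related} and~\ref{sec discuss} cover earlier work and limitations. The whole proof of the main theorem is in Appendices~\ref{app lemma} and~\ref{app sparse}.

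\section{Problem Setup and Preliminaries}\label{sec setup}

\paragraph*{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\Delta(\Vc)$ for the set of distributions on a finite set $\Vc$. Logarithms are natural, and $\KL{\qb}{\pb}=\sum_z\qb(z)\log(\qb(z)/\pb(z))$. For $S\subseteq[T]$, the subspace $\R^S\subseteq\R^T$ consists of the vectors that vanish outside $S$. The symbol $\tilde O$ hides logarithmic factors.

\subsection{Knowledge Expansion in a Markov Process}

We use the model of \citet{pethkar}. The original vocabulary $\Vc$ has $T$ tokens, and the successor of $v\in\Vc$ has distribution $\pb^{(v)}\in\Delta(\Vc)$. These distributions stay fixed. A set $\Uc$ of $m$ new tokens is added, and the task is to estimate the successor distribution $\qb^{(u)}\in\Delta(\Vc)$ of each $u\in\Uc$.

\subsection{Embeddings as Token Representations}

The rows of $\Eb\in\R^{T\times d}$ are the embeddings of the old tokens, and $\sigma$ is the largest singular value of $\Eb$. A known map $f:\R^d\to\Delta(\Vc)$ turns an embedding into a successor distribution. For $\bal\in\R^T$, put
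\[
\pb_{\bal}:=f(\Eb^\top\bal).
\]
The one-hot vectors give the distributions $\pb^{(v)}$. Each new token has an unknown representation $\bal^{(u)}$ with $\qb^{(u)}=\pb_{\bal^{(u)}}$.

\section{Main Results}\label{sec main}

We first fix the sampling model. Assumptions 1--3 and Theorems 1--2 are numbered as in the original paper.

\begin{definition}[Training Dataset]
The data are $N\ge1$ token sequences, each containing at least one transition out of a new token. We list all such transitions as $(U_1,Z_1),\dots,(U_n,Z_n)\in\Uc\times\Vc$, so that $n\ge N$.
\end{definition}

\begin{assumption}\label{as uniform}
The pairs $(U_j,Z_j)$ are independent, $U_j$ is uniform on $\Uc$, and given $U_j=u$ the successor $Z_j$ has distribution $\qb^{(u)}$.
\end{assumption}

\begin{assumption}\label{as pos}
For some $c\in(0,1]$, every coordinate of $f$ takes its values in $\{0\}\cup[c,1]$.
\end{assumption}

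\citet{pethkar} state independence in the text following their assumptions and use it in both proofs. Like them, we treat $n$ as fixed. Throughout, $\delta\in(0,1)$ and $C:=\log(1/c)$.

\subsection{One-to-one Token Mapping}\label{sec one}

As a warm-up, suppose that $\qb^{(u)}=\pb^{(v^\star(u))}$ for some $v^\star(u)\in\Vc$. Let $\hat v(u)$ maximize the likelihood $\prod_{j:U_j=u}\pb^{(v)}(Z_j)$ over $v\in\Vc$, and let $\gamma:=\min_{v\ne v'}\KL{\pb^{(v)}}{\pb^{(v')}}$.

\begin{theorem}\label{thm one}
Let Assumptions~\ref{as uniform} and~\ref{as pos} hold, let $\gamma>0$, and let all $\pb^{(v)}$ have the same support. Then $\hat v(u)=v^\star(u)$ for every $u$ with probability at least $1-\delta$, provided that
\[
N\ge\frac{4m\log^2c}{\gamma^2}\log\frac{mT}{\delta}.
\]
\end{theorem}

Appendix~\ref{app one} has the proof. The original version has threshold $8m\max\{C^2/\gamma^2,1\}\log(2mT/\delta)$ and no condition on the supports, but some condition is needed. Take $m=1$, $n=N$, $c\le1/2$, and the three rows
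\[
(1-c,\,c,\,0),\qquad(1-c,\,0,\,c),\qquad(0,\,1,\,0).
\]
Here $\gamma=C$, so that threshold does not depend on $c$. Under either of the first two rows, all successors equal the first token with probability $(1-c)^N$. Any estimator therefore errs with probability at least $(1-c)^N/2$ under one of them, and this tends to $1/2$ as $c\to0$. The main theorem is unaffected, because its hypotheses force a common support.

\subsection{New Token as a Sparse Combination}\label{sec sparse}

\begin{assumption}\label{as sparse}
For some $s\in[T]$ and $B<\infty$, every $\bal^{(u)}$ belongs to
\[
\Ac:=\{\bal\in\R^T:\|\bal\|_0\le s,\ \|\bal\|_2\le B\}.
\]
\end{assumption}

Let $\hat\qb^{(u)}$ be the empirical distribution of the successors of $u$. The estimator minimizes $\KL{\hat\qb^{(u)}}{\pb_{\bal}}$ over $\Ac$, which is the same as maximizing the likelihood. The estimator and its risk are thus
\begin{equation}\label{eq mle}
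\hat\bal^{(u)}\in\arg\max_{\bal\in\Ac}\prod_{j:U_j=u}\pb_{\bal}(Z_j),
\qquad
\Rc:=\max_{u\in\Uc}\KL{\qb^{(u)}}{\pb_{\hat\bal^{(u)}}}.
\end{equation}
Ties may be broken in any way. In particular, $\hat\bal^{(u)}$ is an arbitrary point of $\Ac$ if $u$ never occurs.

\begin{theorem}\label{thm sparse}
Let Assumptions~\ref{as uniform}--\ref{as sparse} hold, and let $\|f(\mathbf x)-f(\mathbf y)\|_1\le L\|\mathbf x-\mathbf y\|_2$ on $\R^d$. Put $\kappa:=BL\sigma$. Then for all $\eps,t>0$,
\begin{equation}\label{eq tail}
\P(\Rc\ge\eps+t)\le m\binom Ts\Big(1+\frac{2\kappa}{c\eps}\Big)^s\exp\Big(-\frac{Nt^2}{4m\log^2c}\Big).
\end{equation}
Consequently, with $K:=2\sqrt{1+\log(1+6\kappa)}$, with probability at least $1-\delta$,
\begin{equation}\label{eq risk}
\Rc\le\min_{\eps>0}\left\{\eps+K\sqrt{\frac{m\log^2c}{N}\Big(\log\frac m\delta+s\log\frac{T}{cs\eps}\Big)}\right\},
\end{equation}
where $\eps$ ranges over the values for which the square root is defined.
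\end{theorem}

If $c=1$ or $\kappa=0$, then $\pb_{\bal}$ is constant on $\Ac$ and $\Rc=0$, so we set these cases aside. Appendix~\ref{app sparse} has the proof.

Inequality~\eqref{eq risk} is the conclusion of \citet[Theorem~2]{pethkar}, without their requirement that $N$ be at least of order $m\log(m/\delta)$. Their appendix gives the more explicit bound
\[
\P(\Rc\ge\eps+t)\le 2m\Big(\frac{36\kappa T}{cs\eps}\Big)^s\exp\Big(-\frac{Nt^2}{4m\log^2c}\Big)+m\exp\Big(-\frac{N}{8m}\Big),
\]
and this follows as well. For $\eps\le2\kappa/c$, the factor before the exponential in~\eqref{eq tail} is at most $m(4e\kappa T/(cs\eps))^s$. For larger $\eps$ the probability is zero, since $\Rc\le2\kappa/c$ by~\eqref{eq lip} below.

Table~\ref{tab} compares the two proofs. The occurrence count disappears because a transition out of another token is kept as a zero summand, and the approximation error is subtracted inside each remaining summand. The net disappears because we use volume directly. Even a streamlined net argument would first build a maximal separated set, count its points by comparing volumes \citep[Section~4.2]{vershynin}, and then take a union bound over them.

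\begin{table}[ht]
\centering\small
\caption{\small Ingredients of the two proofs of Theorem~\ref{thm sparse}.}\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Task}&\textbf{Original proof}&\textbf{This proof}\\
\midrule
A fixed parameter&Two-sided Hoeffding inequality&One exponential moment\\
Random token counts&Chernoff bound and conditioning&Not needed\\
Continuum of parameters&Net, covering bound, union bound&Ratio of two volumes\\
Passing to the risk&Uniform deviation of the loss&Not needed\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A Faster Rate}\label{sec fast}

The proof bounds the second moment of a log-likelihood ratio by $C^2$. A sharper bound at this one place gives risk $\tilde O(ms/N)$, the order familiar from parametric likelihood theory.

\begin{theorem}\label{thm fast}
Under the hypotheses of Theorem~\ref{thm sparse}, for every $\eps>0$,
\[
\P\Big(\Rc\ge\frac{3\eps}2\Big)\le m\binom Ts\Big(1+\frac{2\kappa}{c\eps}\Big)^s\exp\Big(-\frac{N\eps}{16m(2+C)}\Big).
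\]
\end{theorem}

Appendix~\ref{app fast} has the proof.

\section{Related Work}\label{sec related}

\paragraph*{Vocabulary Expansion and Markov Models.}
The view of language models as Markov chains is developed by \citet{zekri}. The token-to-dictionary model, the estimators and the statements reproved here are due to \citet{pethkar}, and the Lipschitz estimate in~\eqref{eq lip} also comes from their argument. Theirs is the only earlier proof of Theorem~\ref{thm sparse} that we know.

\paragraph*{Likelihood Bounds.}
Classical analyses of maximum likelihood control Hellinger-type losses through brackets or a discretization of the model \citep{wong,birge,brinda}. Reaching KL risk then requires a comparison between divergences, as studied by \citet{kaji}. Our proof works with KL risk throughout. Its one lemma is the usual Bernstein--Chernoff calculation, and the second-moment bound behind Theorem~\ref{thm fast} is of a kind standard in this literature.

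\paragraph*{Volume Arguments.}
\citet{shawe} bound generalization error through the volume of a ball of parameters consistent with the data, and \citet{mcallester} treats general priors. These are the closest ancestors of our random guess. \citet{alquier} surveys the resulting theory, including Lipschitz losses. Related uses of volume appear in the analysis of universal portfolios by \citet{blum} and in the likelihood bounds of \citet{spokoiny}. In our setting the idea reduces to estimating one probability in two ways, with no change-of-measure inequality or chaining.

\section{Discussion}\label{sec discuss}

The sample complexity of token-to-dictionary mapping reflects a balance between two probabilities. A fixed inaccurate parameter fits the data with probability exponentially small in $N/m$. A blind guess of a sparse vector succeeds with probability exponentially small in $s$, up to logarithms. Learning succeeds once the first is much smaller than the second.

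\paragraph*{Limitations and future directions.}
We retain the assumptions of the original model, including independent transitions and equally frequent new tokens. Step~1 of the main proof shows that Assumption~\ref{as pos} and continuity confine all outputs of $f$ to one set of at most $1/c$ tokens. This excludes top-$k$ truncation whose support changes with the input. It would be useful to find an equally short analysis for that case.

\appendix

\section{Proofs in Section~\ref{sec main}}

\subsection{Supporting Lemma}\label{app lemma}

\begin{lemma}\label{lem}
Let Assumption~\ref{as uniform} hold. Fix $u\in\Uc$ and $\pb\in\Delta(\Vc)$ such that $\ell:=\log(\qb^{(u)}/\pb)$ satisfies $|\ell|\le C$ on the support of $\qb^{(u)}$. If $\eta\ge0$, $t>0$ and $D:=\KL{\qb^{(u)}}{\pb}\ge\eta+t$, then
\[
\P\Big(\sum_{j:U_j=u}\big(\ell(Z_j)-\eta\big)\le0\Big)\le\exp\Big(-\frac{Nt^2}{4mC^2}\Big).
\]
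\end{lemma}

\begin{proof}
Let $X:=\ell(Z)-\eta$ with $Z\sim\qb^{(u)}$. Since $\eta+t\le D=\E\,\ell(Z)\le C$,
\[
\E X\ge t,\qquad |X|\le2C,\qquad \E X^2=\E\,\ell(Z)^2-\eta(2D-\eta)\le\E\,\ell(Z)^2\le C^2.
\]
Put $Y_j:=\ell(Z_j)-\eta$ if $U_j=u$, and $Y_j:=0$ otherwise. For $\lambda:=t/(2C^2)$ we have $|\lambda Y_j|\le1$, so $e^x\le1+x+x^2$ on $[-1,1]$ gives
\begin{equation}\label{eq mgf}
\E e^{-\lambda Y_j}\le1-\frac{\lambda\,\E X-\lambda^2\,\E X^2}{m}\le1-\frac{t^2}{4mC^2}.
\end{equation}
By Markov's inequality and independence, $\P(\sum_jY_j\le0)\le\prod_{j=1}^n\E e^{-\lambda Y_j}$. The claim follows from $1-x\le e^{-x}$ and $n\ge N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm one}}\label{app one}

\begin{proof}
Fix $u$ and $v\ne v^\star(u)$. By the common support, Lemma~\ref{lem} applies with $\pb=\pb^{(v)}$, $\eta=0$ and $t=\gamma$, and its event occurs whenever $\hat v(u)=v$. Summing over $(u,v)$ bounds the error probability by $mT\exp(-N\gamma^2/(4mC^2))\le\delta$.
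\end{proof}

\subsection{Proof of Theorem~\ref{thm sparse}}\label{app sparse}

\begin{proof}
\textbf{Step 1: Bound the log-likelihood ratios.}
Each coordinate of $f$ is continuous on $\R^d$ and avoids $(0,c)$, so it is either identically zero or everywhere at least $c$. Tokens of the first kind never occur as successors, and we ignore them. As $\log$ is $(1/c)$-Lipschitz on $[c,1]$, every other token $z$ satisfies
\begin{equation}\label{eq lip}
\Big|\log\frac{\pb_{\bal}(z)}{\pb_{\bal'}(z)}\Big|\le\min\Big\{C,\ \frac{L\sigma}{c}\|\bal-\bal'\|_2\Big\}\qquad\text{for all }\bal,\bal'\in\R^T.
\end{equation}

\smallskip
\noindent\textbf{Step 2: Make one random guess.}
Put $\eta:=\eps/2$ and $r:=c\eta/(L\sigma)$. Fix $u\in\Uc$ and $S\subseteq[T]$ with $|S|=s$. Write $\qb=\qb^{(u)}$, $\hat\bal=\hat\bal^{(u)}$ and $\ell_{\bal}=\log(\qb/\pb_{\bal})$. Call $\bal\in\R^S$ \emph{misleading} if
\[
\KL{\qb}{\pb_{\bal}}\ge\eta+t\qquad\text{and}\qquad\sum_{j:U_j=u}\big(\ell_{\bal}(Z_j)-\eta\big)\le0.
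\]
Let $F$ be the event that $\hat\bal\in\R^S$ and $\KL{\qb}{\pb_{\hat\bal}}\ge2\eta+t$. The true parameter competes in~\eqref{eq mle}, so $\sum_{j:U_j=u}\ell_{\hat\bal}(Z_j)\le0$. By~\eqref{eq lip}, moving $\bal$ a distance at most $r$ changes each value of $\ell_{\bal}$, and hence its mean $\KL{\qb}{\pb_{\bal}}$, by at most $\eta$. On $F$, therefore, every point in the ball of radius $r$ about $\hat\bal$ in $\R^S$ is misleading.

This ball lies inside the ball of radius $B+r$ about the origin in $\R^S$. Draw $\bxi$ uniformly from the latter, independently of the data. Then
\begin{equation}\label{eq key}
\P(F)\Big(\frac{r}{B+r}\Big)^s\ \le\ \P(\bxi\text{ is misleading})\ \le\ \exp\Big(-\frac{Nt^2}{4mC^2}\Big).
\end{equation}
For the left inequality, condition on the data and compare volumes. For the right one, condition on $\bxi$. Either its divergence is below $\eta+t$ and it cannot be misleading, or Lemma~\ref{lem} applies.

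The event $\{\Rc\ge\eps+t\}$ is the union of the events $F$ over the $m\binom Ts$ choices of $(u,S)$. Since $B/r=2\kappa/(c\eps)$, this proves~\eqref{eq tail}.

\smallskip
\noindent\textbf{Step 3: Solve for $t$.}
The minimum in~\eqref{eq risk} is attained at a nonrandom $\eps$. Let $t$ be the second term in the braces at this $\eps$. If $\eps\ge C$ we are done, because $\Rc\le C$ by~\eqref{eq lip}. Otherwise $c\eps\le c\log(1/c)\le1/e$, so $x:=T/(cs\eps)\ge e$ and $t>0$. Using $\binom Ts\le(eT/s)^s$,
\[
\binom Ts\Big(1+\frac{2\kappa}{c\eps}\Big)^s\le\big(e(c\eps+2\kappa)x\big)^s\le\big((1+6\kappa)x\big)^s\le x^{sK^2/4}.
\]
The exponential in~\eqref{eq tail} equals $(mx^s/\delta)^{-K^2/4}$. As $K\ge2$, the right side of~\eqref{eq tail} is at most $m(\delta/m)^{K^2/4}\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm fast}}\label{app fast}

\begin{proof}
For $y\le C$ we have $y^2\le(2+C)(e^{-y}-1+y)$. When $y\le0$, this follows from $e^{-y}-1+y\ge y^2/2$. When $0\le y\le C$, it follows from
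\[
(2+y)(e^{-y}-1+y)-y^2=(1+e^{-y})\big(y-2\tanh(y/2)\big)\ge0.
\]
In Lemma~\ref{lem} we have $\E e^{-\ell(Z)}\le1$, and hence $\E X^2\le\E\,\ell(Z)^2\le(2+C)D$. Take $t=\eta=\eps/2$, so that $D\ge\eps$ and $\E X\ge D/2$. With $\lambda:=1/(4(2+C))$ we still have $|\lambda Y_j|\le1$, and the first inequality in~\eqref{eq mgf} gives
\[
\E e^{-\lambda Y_j}\le1-\frac{D}{16m(2+C)}\le1-\frac{\eps}{16m(2+C)}.
\]
The right side of~\eqref{eq key} can therefore be replaced by $\exp(-N\eps/(16m(2+C)))$. Summing over $(u,S)$ as before proves the claim.
\end{proof}

\end{document}
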